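# Reservoir Computing Universality With Lognormal Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract—**Independent lognormal inputs are the standard counterexample to the $L^p$-universality of linear reservoirs with polynomial readouts. We ask whether serial dependence can undo this counterexample, and study inputs whose logarithm is a stationary Gaussian process with spectral density $f$. Polynomials in a fixed finite window of such an input are never dense. First, it is proved that the reservoirs are nevertheless universal for every finite $p$ when $f$ vanishes on an interval and has a zero of sufficiently high order at frequency zero. Order two is enough for narrow bands. These lognormal processes are determined by their mixed moments, although none of their finite-dimensional marginals is. Second, it is proved that long memory rules out universality for every $p>1$, even when the input is perfectly predictable. For band-limited fractional models observed in continuous time, the transition is shown to occur exactly at memory parameter zero.

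## I. Introduction

A family of learning machines is universal for a random input when it can approximate every $p$-integrable quantity that depends on that input. Among the simplest machines with memory are the linear reservoirs with polynomial readouts,
$$
\mathbf X_t=A\mathbf X_{t-1}+\mathbf c\,Z_t,\qquad Y_t=h(\mathbf X_t),\tag{1}
$$
where $A$ is a stable matrix, $\mathbf c$ is a vector, and $h$ is a polynomial.

For bounded inputs, these systems approximate all fading memory filters, both in continuous time [1] and in discrete time [2]. Gonon and Ortega [3] treated unbounded stochastic inputs and proved $L^p$-universality under an exponential moment condition. That hypothesis can be weakened to Carleman's condition [4], as was done for Volterra predictors in [5]. The proofs for unbounded inputs share one scheme: polynomials are shown to be dense on each finite window of the input, and the window is then enlarged.

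Gonon and Ortega also observed that universality fails for independent lognormal inputs. The cause is the indeterminacy of the lognormal moment problem [6]. It persists in every finite dimension [7] and is known to limit moment methods for lognormal fields [8]. A Markov counterexample with lognormal marginals is given in [5].

A reservoir, however, has access to a semi-infinite history. This paper addresses the following question: *can that history make polynomial readouts universal for a lognormal input, when they fail on every finite window?*

The answer depends on the spectral density $f$ of $\log Z$. The classical argument shows that $\log Z$ must be perfectly predictable from its past, as happens when $f$ vanishes on an interval. Predictability turns out not to be sufficient, and the behavior of $f$ at frequency zero comes into play.

There are three main statements. Theorem III.2 proves universality when $f$ has a gap anywhere and a zero of high enough order at the origin. To our knowledge, these are the first stationary lognormal inputs for which universality is established. Theorem III.4 exhibits a new obstruction, present whenever $\int_0 d\theta/(\theta f(\theta))$ converges at the origin. Theorem III.5 shows that, on the scale of power laws, this obstruction is sharp for continuously observed inputs. As an application, long-memory fractional noise passed through an ideal frequency filter yields a universal lognormal input *if and only if the filter removes frequency zero*.

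## II. Preliminaries

### A. Notation

We write $\mathbb N=\{0,1,\dots\}$ and identify $\mathbb T=\mathbb R/2\pi\mathbb Z$ with $[-\pi,\pi]$. The $L^p$ norm of a random variable is $\|\cdot\|_p$, and $p'$ is the conjugate exponent. For a sequence $x=(x_k)_{k\in\mathbb Z}$, the $\ell^p$ norm is $|x|_p$. We set $\hat x(\theta)=\sum_kx_ke^{ik\theta}$ and $(\tau_kx)_j=x_{j-k}$. Convolution is denoted by $*$. The positive constants $c,C$ may change from line to line and do not depend on the large parameter $n$.

### B. Lognormal inputs

Let $(G_t)_{t\in\mathbb Z}$ be a real centered Gaussian process with
$$
\mathbb E[G_sG_t]=\int_{-\pi}^{\pi}e^{i(s-t)\theta}f(\theta)\,d\theta ,
$$
where $f\ge0$ is even, integrable, and not almost everywhere zero. The input is $Z_t:=e^{G_t}$, and $\mathcal F_{-\infty}:=\sigma(Z_t:t\le0)$.

Let $\mathcal G$ be the closed complex span of the $G_t$ in $L^2$. The assignment $G_t\mapsto e^{-it\theta}$ identifies it isometrically with $L^2(f\,d\theta)$. For $x\in\ell^1$ we put $G(x):=\sum_kx_kG_{-k}$, which corresponds to $\hat x$. Let $\mathcal S$ be the set of finitely supported sequences with values in $\mathbb N$ that vanish at negative indices. The monomials in the present and past inputs are then the variables $e^{G(v)}$, $v\in\mathcal S$.

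For $W\in\mathcal G$ set $\mathcal E(W):=\exp(W-\frac12\mathbb E[W^2])$. Gaussian integration gives
$$
\mathbb E[\mathcal E(W)\mathcal E(W')]=e^{\mathbb E[WW']},\qquad \mathbb E[\mathcal E(W)W']=\mathbb E[WW'],\qquad \|\mathcal E(W)\|_p\le e^{p\|W\|_2^2/2}.\tag{2}
$$

### C. Linear reservoirs

If $A$ has spectral radius smaller than one, the state $\mathbf X_0=\sum_{k\ge0}A^k\mathbf cZ_{-k}$ converges in every $L^p$, $p<\infty$. Truncating the series shows that $Y_0$ is an $L^p$ limit of polynomials in finitely many $Z_t$, $t\le0$. Conversely, each such polynomial is the output of a system (1) with nilpotent $A$ [3].

We call the input **$p$-universal** if the outputs $Y_0$ are dense in $L^p(\mathcal F_{-\infty})$. Equivalently, the monomials $e^{G(v)}$, $v\in\mathcal S$, span a dense subspace. By stationarity, the corresponding filters are then approximated with the same error at all times.

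### D. Classical results

We use the following facts.

1. *Gaussian spaces* [9]. Polynomials in the elements of a real Gaussian space are dense in $L^p$, $p<\infty$, of the $\sigma$-algebra that they generate. So is the span of their exponentials. If $Y$ belongs to the $m$th Wiener chaos and $p\ge2$, then $\|Y\|_p\le(p-1)^{m/2}\|Y\|_2$.
2. *Concentration* [10]. An $L$-Lipschitz function $Y$ of a standard Gaussian vector satisfies $\|Y-\mathbb EY\|_p\le CL\sqrt p$, with $C$ absolute.
3. *Fekete's theorem* [11]. If $\Sigma\subsetneq\mathbb T$ is closed and symmetric, there is a nonzero polynomial $P$ with integer coefficients such that $|P(e^{i\theta})|<1$ on $\Sigma$.
4. *Bernstein's inequality.* A polynomial $T$ of degree at most $n$ satisfies $|T'(t)|\le n(R^2-t^2)^{-1/2}\max_{[-R,R]}|T|$ for $|t|<R$.
5. *The Paley–Wiener–Ingham theorem* [12, Ch. IV]. Let $\omega\ge0$ be nondecreasing with $\int_1^\infty\omega(y)y^{-2}dy<\infty$. For every open interval there is a nonzero integrable $\varphi$ with $|\varphi(y)|\le e^{-\omega(|y|)}$ whose Fourier transform is supported in that interval.

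## III. $L^p$-Universality Results

### A. Finite windows and unpredictable inputs

We first record how far the classical argument of Stieltjes and Heyde [6] reaches. For $K\in\mathbb N\cup\{\infty\}$, let $s_K^2$ be the variance of the prediction error $I_K:=G_0-\mathbb E[G_0\mid G_{-k},\,1\le k\le K]$.

**Proposition III.1.** *If $s_K>0$, every polynomial $P$ in the variables $Z_{-k}$, $0\le k\le K$, satisfies*
$$
\|\log Z_0-P\|_1\ge2\pi e^{-2\pi^2/s_K^2}.
$$

*Proof.* Put $F=\sin(2\pi I_K/s_K^2)$. Then $\mathbb E[Fe^{jI_K}]=0$ for all integers $j$. Since $I_K$ is independent of the conditioning variables, $\mathbb E[FP]=0$ and $\mathbb E[FG_0]=\mathbb E[FI_K]=2\pi e^{-2\pi^2/s_K^2}$. Finally, $|F|\le1$. ∎

A nonzero trigonometric polynomial has finitely many zeros, so $s_K>0$ for every finite $K$. Hence no finite window is ever sufficient. By the Szegő–Kolmogorov formula, $s_\infty>0$ exactly when $\log f$ is integrable. Universality therefore requires $\int\log f=-\infty$.

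### B. Universal lognormal inputs

**Theorem III.2.** *For every closed symmetric set $\Sigma\subsetneq\mathbb T$ there is an integer $r\ge1$ with the following property. If*
$$
f(\theta)\le C\,\theta^{2r}\,\mathbf 1_\Sigma(\theta)\tag{3}
$$
*for some $C$, then $Z$ is $p$-universal for all $p\in[1,\infty)$. One may take $r=1$ when $\Sigma\subset[-\frac12,\frac12]$.*

The theorem applies to every bounded $f$ that vanishes near the origin. It also applies to the gross returns $Z_t=S_t/S_{t-1}$ of a price whose logarithm is stationary Gaussian, with a bounded spectral density supported in $[-\frac12,\frac12]$. There is no restriction on the variance.

Filters that are very small on the spectrum are a known tool for unwrapping signals reduced modulo a constant [13], [14], for integer-valued processes [15], and for coarse quantization [16]. We borrow this idea in Step 3. The additional difficulty here is that polynomials have only nonnegative exponents.

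*Proof.* We choose a nonzero, even, finitely supported integer sequence $q$ with $\hat q\ge0$, and an integer $r\ge1$, such that
$$
|q|_1\,\delta_0^{\,r}<1,\qquad\text{where }\delta_0:=\max_\Sigma\hat q.\tag{4}
$$
In general, take $\hat q=|P(e^{i\theta})|^2$ with $P$ given by Fekete's theorem, and $r$ large. If $\Sigma\subset[-\frac12,\frac12]$, take $\hat q=2-2\cos\theta$ and $r=1$, since then $|q|_1=4$ and $\delta_0<\frac14$.

The first step passes to bounded exponentials. The second produces negative exponents at large lags, the third produces real exponents, and the fourth returns from large lags to the present.

*Step 1: Reduction.* Let $\mathcal N$ be the set of complex $F\in\bigcap_{s<2}L^s(\mathcal F_{-\infty})$ such that $\mathbb E[Fe^{iG(v)}]=0$ for all $v\in\mathcal S$. We will show that (3) implies
$$
\mathbb E[FG_t]=0\qquad\text{for all }F\in\mathcal N,\ t\in\mathbb Z.\tag{5}
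$$

Let us see why this suffices. The set $\mathcal N$ is invariant under multiplication by $e^{iG(v)}$, $v\in\mathcal S$. By (5), it is then invariant under multiplication by $G_t$, $t\le0$. Its elements are therefore orthogonal to all polynomials in these variables, so $\mathcal N=\{0\}$.

It is enough to prove the theorem for $p\ge2$. Suppose that $H\in L^{p'}(\mathcal F_{-\infty})$ annihilates all monomials $e^{G(v)}$, $v\in\mathcal S$. On the $m$th chaos of $(G_t)_{t\le0}$, the functional $Y\mapsto\mathbb E[HY]$ is represented by an element $H_m$ with $\|H_m\|_2\le(p-1)^{m/2}\|H\|_{p'}$. The rescaled Fourier–Wiener transform $F:=\sum_m(i\sqrt p)^{-m}H_m$ thus belongs to $L^2$. Comparing chaos expansions gives
$$
\mathbb E[F\,\mathcal E(i\sqrt p\,G(v))]=\mathbb E[H\,\mathcal E(G(v))]=0,\qquad v\in\mathcal S .
$$
The process $\sqrt p\,G$ also satisfies (3), so $F=0$. Hence every $H_m$ vanishes and $H=0$. The Hahn–Banach theorem then yields universality.

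It remains to prove (5). Fix $F\in\mathcal N$ with $\|F\|_{3/2}\le1$ and set
$$
\phi(x):=\mathbb E[Fe^{iG(x)}],\qquad x\in\ell^1\text{ real}.
$$
Then $|\phi|\le1$ and $\phi$ vanishes on $\mathcal S$. Hölder's inequality and (3) give, for real $x,x',a\in\ell^1$,
$$
|\phi(x)-\phi(x')|\le C\|G(x-x')\|_2,\qquad \|G(a*x)\|_2\le C\max_\Sigma|\hat a|\;|x|_2 .\tag{6}
$$

*Step 2: Negative exponents.* We claim that there is $c>0$ such that, for large $n$,
$$
|\phi(w)|\le e^{-cn}\tag{7}
$$
whenever $w$ is an integer sequence with finite support in $[2n,\infty)$ and $|w|_\infty\le cn^r$.

Let $V_k\in\mathcal G$ correspond to $e^{ik\theta}(1-e^{i\theta})^{-r}$. By (3), $(V_k)$ is a real stationary Gaussian process with bounded spectral density. For $1\le k\le n$ and $l\ge1$, define $v^{k,l}\in\mathcal S$ by
$$
\hat v^{k,l}(\theta)=e^{ik\theta}\big(1+e^{i\theta}+\dots+e^{i(l-1)\theta}\big)^r.
$$
Then
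$$
G(v^{k,l})=V_k+\sum_{j=1}^r(-1)^j\binom rjV_{k+jl}.
$$
For $0\le j<l$, the entry of $v^{k,l}$ at index $k+j$ is $\binom{j+r-1}{r-1}$. For large $l$, its entries on the support of $w$ are therefore at least $n^{r-1}/(r-1)!$.

Let $M$ be an integer with $Mn^{r-1}/(r-1)!\ge|w|_\infty$. Take $N\ge M$ and $k_1,\dots,k_N\in\{1,\dots,n\}$. Then $w+\sum_jv^{k_j,l}\in\mathcal S$ for large $l$, and so
$$
\mathbb E\big[Fe^{iG(w)}e^{i(V_{k_1}+\dots+V_{k_N})}\mathcal E(iU_l)\big]=0,\qquad U_l:=\sum_{j=1}^N\big(G(v^{k_j,l})-V_{k_j}\big).
$$
The $U_l$ are bounded in $L^2$ and tend weakly to zero, by the Riemann–Lebesgue lemma. The variables $\mathcal E(iU_l)$ are hence uniformly bounded. Testing against exponentials in (2) shows that they converge to $1$ in the weak-$*$ topology. Letting $l\to\infty$ and averaging over the $k_j$, we obtain
$$
\mathbb E\big[Fe^{iG(w)}\Gamma^N\big]=0\quad\text{for }N\ge M,\qquad\text{where }\Gamma:=\frac1n\sum_{k=1}^n\mathcal E(iV_k).\tag{8}
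$$

We have $\mathbb E\Gamma=1$ and $|\Gamma|\le C$. The covariance matrix of $(V_1,\dots,V_n)$ has operator norm at most $C$. Thus $\Gamma$ is a $Cn^{-1/2}$-Lipschitz function of a standard Gaussian vector, and $\|1-\Gamma\|_{3M}\le C\sqrt{M/n}$.

Now insert the binomial expansion of $1=(\Gamma+(1-\Gamma))^{2M}$ in the expectation that defines $\phi(w)$. By (8), the terms with at least $M$ factors $\Gamma$ contribute nothing. The remaining terms add up to at most $C^M|1-\Gamma|^M$ in modulus. Therefore
$$
|\phi(w)|\le C^M\|1-\Gamma\|_{3M}^M\le\big(C\sqrt{M/n}\big)^M .
$$
Taking $M=\lfloor c_0n\rfloor$ with a small constant $c_0$ proves (7).

*Step 3: Real exponents.* By (4), we can fix $\delta\in(\delta_0,1)$ and $\alpha\in(0,\frac14)$ with $|q|_1^{1+2\alpha}\delta^r<1$. Let $m=m(n)$ be the least integer with $\delta^m\le n^{-1-2\alpha}$, and put $g:=q^{*m}$. Then $m=O(\log n)$ and $|g|_1\le|q|_1^m=o(n^r)$. We claim that, for large $n$,
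$$
\big|\mathbb E[F\,G(\tau_kg)]\big|\le e^{-cn/\log n}\qquad\text{for all }k\ge4n.\tag{9}
$$
All estimates in this step are uniform in $k$.

Set $R:=n^{1+\alpha}$. We first note that, for real $x,u\in\ell^1$ with $R\|G(u)\|_2\le Cn^{1/2-\alpha}$ and $n$ large,
$$
|\phi(x+u)-\phi(x)|\le2n^{-\alpha}\sup_{|t|\le R}|\phi(x+tu)|+3e^{-n}.\tag{10}
$$
Indeed, on $[-R,R]$ the function $t\mapsto\phi(x+tu)$ differs from its Taylor polynomial of degree $n-1$ by at most
$$
\|RG(u)\|_{3n}^n/n!\le(Cn^{-\alpha})^n\le e^{-n}.
$$
Bernstein's inequality applied to that polynomial gives (10).

Lemma A.1 in the appendix provides a constant multiple $\ell$ of $\log n$ and a real sequence $a$ such that
$$
\max_\Sigma|1-\hat a|\le e^{-n},\qquad|a|_*\le C\log n,\qquad|g*a|_1\le Cn^{-1-2\alpha}\log n.\tag{11}
$$
Here $|y|_*:=\sum_i|y_i|e^{|i|/\ell}$, a norm that is submultiplicative under convolution.

Put $\Phi(y):=\phi(\tau_kg*y)$ and $J:=\lfloor n/(3\ell\log n)\rfloor$. For $0\le j\le J$ define
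$$
\mathcal K_j:=\big\{y\text{ real}:\ |y|_*\le n^{2j},\ |g*y|_\infty\le|g|_1+j\big\},\qquad\mu_j:=\sup_{\mathcal K_j}|\Phi| .
$$

Let $j<J$ and $y\in\mathcal K_j$. Round each entry of $y$ to a nearest integer and call the result $y+\eta$. Then $|\eta_i|\le\min(\frac12,|y_i|)$. Moreover,
$$
\sum_{|i|\ge n}|y_i|\le n^{2J}e^{-n/\ell}\le e^{-n/(3\ell)}<\tfrac12 ,
$$
so $y+\eta$ is supported in $(-n,n)$ and $|\eta|_2\le\sqrt n$.

The integer sequence $\tau_kg*(y+\eta)$ is thus finitely supported in $[2n,\infty)$. Its entries are bounded by $2|g|_1+J=o(n^r)$. Hence (7) gives $|\Phi(y+\eta)|\le e^{-cn}$. Using (6) and the first bound in (11), we deduce
$$
|\Phi(y+a*\eta)|\le e^{-cn}+C\sqrt n\,e^{-n}.\tag{12}
$$

The other two bounds in (11) give, for $|t|\le R$ and large $n$,
$$
|y+t\,a*\eta|_*\le(1+CR\log n)|y|_*\le n^{2j+2},\qquad|t\,g*a*\eta|_\infty\le1 .
$$
So the entire segment $y+t\,a*\eta$, $|t|\le R$, lies in $\mathcal K_{j+1}$. By (6), the sequence $u=\tau_kg*a*\eta$ satisfies $R\|G(u)\|_2\le CR\delta^m\sqrt n\le Cn^{1/2-\alpha}$. We may therefore combine (10) and (12) to obtain
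$$
\mu_j\le n^{-\alpha/2}\mu_{j+1}+e^{-cn}.
$$
Since $\mu_J\le1$, iteration yields $\mu_0\le n^{-\alpha J/2}+2e^{-cn}\le e^{-cn/\log n}=:\mu$.

The sequence equal to $t:=\sqrt\mu$ at the origin and zero elsewhere belongs to $\mathcal K_0$. As $\mathbb E[F]=\phi(0)=0$, the value of $\Phi$ at this sequence is $it\,\mathbb E[FG(\tau_kg)]+O(t^2)$. Hence $|\mathbb E[FG(\tau_kg)]|\le C\sqrt\mu$, which proves (9).

*Step 4: Return to the present.* Put $\psi_k:=\mathbb E[FG_{-k}]$, $k\in\mathbb Z$. The functional $W\mapsto\mathbb E[FW]$ is bounded on $\mathcal G$, so $\psi_k=\int e^{ik\theta}\beta f\,d\theta$ for some $\beta\in L^2(f\,d\theta)$. By (3), $\psi\in\ell^2$ and $\hat\psi$ vanishes outside $\Sigma$.

Since $g$ is even, (9) says that $|(q^{*m(n)}*\psi)_k|\le e^{-cn/\log n}$ for $k\ge4n$. Lemma A.2, applied with $m_n=m(\lfloor n/4\rfloor)$, shows that $\psi=0$. This is (5). ∎

**Corollary III.3.** *Under the hypotheses of Theorem III.2, every real process $(\tilde Z_t)_{t\le0}$ with the same mixed moments as $(Z_t)_{t\le0}$ has the same law. In contrast, no vector $(Z_0,\dots,Z_{-K})$ is determined by its mixed moments.*

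*Proof.* The passage from density to determinacy is a standard argument. Let $D=\prod_{k=0}^K(Z_{-k}-\zeta_k)$ with nonreal $\zeta_k$. Choose complex polynomials $P_j$ that converge to $1/D$ in $L^4$. Then $\mathbb E|1-DP_j|^2\to0$. This statement involves only moments, so it also holds for $\tilde Z$.

As $|D|$ is bounded below, $\mathbb E[1/D]=\lim_j\mathbb E[P_j]$ for both processes. Their finite-dimensional laws have the same Stieltjes transforms and thus coincide. For the second claim, reweight the probability by $1+\sin(2\pi I_K/s_K^2)$ and use the proof of Proposition III.1. ∎

### C. Long-memory inputs

The next obstruction involves only an arbitrarily small neighborhood of frequency zero. It therefore applies to perfectly predictable inputs, for which Proposition III.1 does not exclude universality.

**Theorem III.4.** *Suppose that, for some $b\in(0,\pi]$,*
$$
\int_0^b\frac{d\theta}{\theta f(\theta)}<\infty.\tag{13}
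$$
*Let $1<p<\infty$. Then $\log Z_0$ is not an $L^p$ limit of polynomials in the variables $Z_t$, $t\in\mathbb Z$. In particular, $Z$ is not $p$-universal.*

Condition (13) holds if $f(\theta)\ge c|\theta|^{-2d}$ near zero for some $d>0$, and even if $f(\theta)\ge c\log^{1+d}(1/|\theta|)$. The proof adapts the non-density argument in Bernstein's weighted approximation problem [12, Ch. VI].

*Proof.* For $y,t\in\mathbb R$ define
$$
\lambda_y(t):=\int_0^b\frac{1-e^{-iy\theta}}{\theta}\,e^{-(1-it)\theta}\,d\theta .
$$
Let $W_y\in\mathcal G$ correspond to the function $(1-e^{-iy\theta})e^{-\theta}\mathbf 1_{(0,b)}(\theta)/(\theta f(\theta))$. Then $W_y$ depends continuously on $y$, $\mathbb E[W_yG_t]=\lambda_y(t)$, and
$$
\|W_y\|_2^2\le\omega(|y|):=\int_0^b\min\Big(y^2,\frac4{\theta^2}\Big)\frac{d\theta}{f(\theta)} .
$$
The function $\omega$ is nondecreasing, and Fubini's theorem gives
$$
\int_0^\infty\frac{\omega(y)}{y^2}\,dy=4\int_0^b\frac{d\theta}{\theta f(\theta)}<\infty .
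$$

By the Paley–Wiener–Ingham theorem, there is $\varphi\ne0$ with $|\varphi(y)|\le\exp(-p'\omega(|y|)-\sqrt{|y|})$ such that the smooth function $\chi(\theta):=\int\varphi(y)e^{-iy\theta}dy$ is supported in $(0,b)$. By (2), the integral
$$
F:=\int_{\mathbb R}\varphi(y)\,\mathcal E(W_y)\,dy
$$
converges in $L^{p'}$, and
$$
\mathbb E[FZ_{t_1}\cdots Z_{t_N}]=\mathbb E[Z_{t_1}\cdots Z_{t_N}]\int_{\mathbb R}\varphi(y)\prod_{j=1}^Ne^{\lambda_y(t_j)}\,dy.\tag{14}
$$

We show that the last integral vanishes. If the integral defining $\lambda_y(t)$ is extended to $(0,\infty)$, Frullani's formula evaluates it as $\log\frac{1-it+iy}{1-it}$. Consequently,
$$
e^{\lambda_y(t)}=C_t\,(1-it+iy)\,\exp\Big(\int_b^\infty e^{-iy\theta}\,\frac{e^{-(1-it)\theta}}{\theta}\,d\theta\Big),
$$
where $C_t$ does not depend on $y$. Expanding the exponentials, the product in (14) takes the form $P(y)\int e^{-iy\theta}\nu(d\theta)$. Here $P$ is a polynomial and $\nu$ is a finite complex measure carried by $\{0\}\cup[b,\infty)$. The integral in (14) therefore equals $\int\big(P(i\partial_\theta)\chi\big)\,d\nu=0$.

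Thus $F$ annihilates all polynomials. On the other hand, (2) gives
$$
\mathbb E[FG_t]=\int_{\mathbb R}\varphi(y)\lambda_y(t)\,dy=-\int_0^b\chi(\theta)\,\frac{e^{-\theta}}\theta\,e^{it\theta}\,d\theta ,
$$
which is nonzero for some $t\in\mathbb Z$. This $G_t$ lies outside the closure of the polynomials. By stationarity, so does $G_0$. ∎

### D. Continuously observed inputs

When $f$ is supported in $[-b,b]$, the process $G_t$ is defined for all real $t$ by the same covariance formula. One may then allow arbitrary real delays, as in [1]. The proof of Theorem III.4 never uses that the $t_j$ are integers, so its conclusion persists. In this setting it has the following counterpart.

**Theorem III.5.** *There is an absolute constant $\kappa>0$ with the following property. Let $p\in[1,\infty)$, let $f$ be supported in $[-b,b]$, and suppose that*
$$
p\,b\,\limsup_{\theta\to0}f(\theta)<\kappa .
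$$
*Then the polynomials in the variables $Z_t$, $t\in(-\infty,0]$, are dense in $L^p(\sigma(G))$.*

*Proof.* Let $F$ annihilate these polynomials, with $\|F\|_{p'}\le1$. The function $\Phi(W):=\mathbb E[F\mathcal E(W)]$ is holomorphic on $\mathcal G$ and bounded by $e^{p\|W\|_2^2/2}$. The map $s\mapsto G_s$ extends to an entire $\mathcal G$-valued function. By analytic continuation,
$$
\Phi(G_{s_1}+\dots+G_{s_m})=0\qquad\text{for all }s_1,\dots,s_m\in\mathbb C.\tag{15}
$$

Fix $W=\int G_s\,x(ds)$, where $x$ is a finitely supported real measure of total mass zero. Put $L=\gamma n/b$, with $\gamma$ a small absolute constant. Let $\rho$ be the uniform probability on $[-L,L]$ and $\bar G:=\int G_s\,\rho(ds)$. For an integer $m\in[n,2n]$ and large $n$, the measure $\nu=x+m\rho$ is supported in $[-L,L]$. It has mass $m$ and total variation at most $2m$.

We match the first $m$ moments of $\nu$ with $m$ unit masses in the complex plane. The function
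$$
\Lambda(z):=\exp\int\log(1-zs)\,\nu(ds)
$$
satisfies $4^{-m}\le|\Lambda|\le4^m$ on $|z|\le1/(2L)$. Write its Taylor polynomial of degree $m$ as $\prod_{j=1}^m(1-zs_j)$. On $|z|\le1/(64L)$, Cauchy's estimates bound the Taylor remainder by $4^m\sum_{k>m}32^{-k}<4^{-m}$. The polynomial has no zeros there, so $|s_j|\le64L$.

Comparing logarithms gives $\sum_js_j^k=\int s^k\,\nu(ds)$ for $1\le k\le m$, and this also holds for $k=0$. Expanding $e^{-is\theta}$ for $|\theta|\le b$, we obtain, for $\gamma$ small enough and $n$ large,
$$
\Big\|W+m\bar G-\sum_jG_{s_j}\Big\|_2\le Cn\sum_{k>n}\frac{(64\gamma n)^k}{k!}\le e^{-5n}.\tag{16}
$$

Next, $\|\bar G\|_2^2=\int\big(\frac{\sin L\theta}{L\theta}\big)^2f\,d\theta$, so $\limsup_n pn\|\bar G\|_2^2\le\pi\kappa/\gamma$. If $\kappa$ is small enough, then for large $n$ we have $|\Phi|\le e^n$ on the ball of radius $\|W\|_2+100n\|\bar G\|_2+2$.

The entire function $u(z):=\Phi(W+z\bar G)$ is hence bounded by $e^n$ on $|z|\le100n$. By (15), (16), and Cauchy's estimate, $|u(m)|\le e^{-4n}$ for $m=n,\dots,2n$. The Lagrange basis polynomials of these nodes have absolute values at zero that add up to at most $(4n)^n/n!\le(4e)^n$. Hermite's remainder formula on $|z|=100n$ now yields
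$$
|\Phi(W)|=|u(0)|\le(4e)^ne^{-4n}+e^n\,49^{-n-1}\longrightarrow0 .
$$

The admissible $W$ form a real linear space that contains all differences $G_s-G_t$. It is dense in the real part of $\mathcal G$, because $G_t\to0$ weakly as $t\to\infty$. Thus $F$ annihilates all exponentials, and $F=0$. ∎

### E. Fractional time series models

Consider the filtered fractional model
$$
f(\theta)=\sigma^2|\theta|^{-2d}\,\mathbf 1_\Sigma(\theta),\qquad\sigma>0,\quad d<\tfrac12,
$$
where $\Sigma$ is a symmetric finite union of nondegenerate closed intervals. The three theorems give at once the following.

**Corollary III.6.** *Let $1<p<\infty$ and let $\sigma>0$ be arbitrary.*

1. *If $d>0$, then $Z$ is $p$-universal if and only if $0\notin\Sigma$.*
2. *If $\Sigma=[-b,b]$ with $b<\pi$, then $Z$ is $p$-universal for all sufficiently negative $d$. When $b\le\frac12$, it is enough that $d\le-1$.*
3. *If $\Sigma=[-b,b]$ and real delays are allowed, polynomials in the past are dense in $L^p$ for every $d<0$ and for no $d>0$.*

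## IV. Conclusion

The failure of polynomial approximation on every finite window does not prevent reservoir universality. Lognormal inputs with a spectral gap and enough cancellation at frequency zero are universal in every $L^p$, $p<\infty$, and their moments determine their law. Long memory has the opposite effect, however predictable the input may be.

These results do not classify all spectral densities. In discrete time they leave open the band-limited densities that satisfy neither (3) nor (13), including the flat low-pass spectrum. They also leave open the case $p=1$ of Theorem III.4.

## Appendix

### A. Auxiliary Lemmas

**Lemma A.1.** *In the setting of Step 3 in the proof of Theorem III.2, there is a constant $B'$ such that, for $\ell=B'\log n$ and all large $n$, some real sequence $a$ satisfies (11).*

*Proof.* Fix $\delta_0<\delta_1<\delta_2<\delta$ and a large constant $B$. Define
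$$
\zeta(\theta):=n^{B(\delta_1-\hat q(\theta))},\qquad\hat a(\theta):=1-e^{-\zeta(\theta)} .
$$
The function $\hat a$ is entire and periodic. It is real and even on $\mathbb R$, so $a$ is real. If $B(\delta_1-\delta_0)\ge1$, then $\zeta\ge n$ on $\Sigma$, which is the first bound.

Given $B$, choose $B'$ so large that $|\hat q(\theta)-\hat q(\operatorname{Re}\theta)|\le1/(B\log n)$ on the strip $|\operatorname{Im}\theta|\le2/\ell$. There $|\arg\zeta|\le1$, and hence $|\hat a|\le\min(2,|\zeta|)$.

At points of the strip where $|\hat q|\le\delta$, we have $|\hat g\hat a|\le2\delta^m\le2n^{-1-2\alpha}$. At the other points $\operatorname{Re}\hat q\ge\delta_2$ for large $n$, because $\hat q\ge0$ on $\mathbb R$. Since $m=O(\log n)$, at those points
$$
|\hat g\hat a|\le(2|q|_1)^m\,n^{-B(\delta_2-\delta_1)}\le n^{-1-2\alpha},
$$
provided that $B$ is large enough. Shifting the contour in the Fourier coefficients gives $|a_j|\le2e^{-2|j|/\ell}$ and $|(g*a)_j|\le2n^{-1-2\alpha}e^{-2|j|/\ell}$. Summation yields the other two bounds. ∎

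The next lemma is a variant of the quasi-analyticity theorems of Levinson and Beurling [12, Ch. VII], in which the filter is allowed to grow with $n$.

**Lemma A.2.** *Let $\psi\in\ell^2(\mathbb Z)$ be such that $\hat\psi$ vanishes almost everywhere on an arc. Let $q\ne0$ be finitely supported, let $m_n=O(\log n)$ be a nondecreasing sequence in $\mathbb N$, and let $c_1>0$. If*
$$
|(q^{*m_n}*\psi)_k|\le\varepsilon_n:=e^{-c_1n/\log n}
$$
*for all large $n$ and all $k\ge n$, then $\psi=0$.*

*Proof.* Put $Q(z)=\sum q_kz^k$ and
$$
\Psi_+(z)=\sum_{k\ge0}\psi_kz^k\quad(|z|<1),\qquad\Psi_-(z)=\sum_{k<0}\psi_kz^k\quad(|z|>1).
$$
The radial limits of these two $H^2$ functions add up to $\hat\psi$ almost everywhere.

Let $P_n$ be the Laurent polynomial formed by the terms of degree less than $n$ in $Q^{m_n}\Psi_+$. For large $n$, the omitted coefficients are bounded by $\varepsilon_n$. Hence
$$
D_n:=P_{n+1}-Q^{m_{n+1}-m_n}P_n
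$$
has coefficients bounded by $n^C\varepsilon_n$, and its degrees lie in $[-C\log n,2n]$. Set $w_n:=c_1/(8\log n)$. There is $n_0$ such that, for $n\ge n_0$,
$$
|D_n(z)|\le\varepsilon_n^{1/2}\qquad\text{on }\ \tfrac12\le|z|\le e^{w_n}.
$$

These annuli decrease with $n$. The telescoping identity
$$
R_n:=\frac{P_n}{Q^{m_n}}=R_{n_0}+\sum_{j=n_0}^{n-1}\frac{D_j}{Q^{m_{j+1}}}
$$
therefore has three consequences.

- (a) On the $n$th annulus, $|P_n|\le n^C$.
- (b) On each compact subset of $\{\frac12\le|z|\le1\}$ free of zeros of $Q$, the $R_n$ converge uniformly, with error at most $\varepsilon_n^{1/3}$ for large $n$. Inside the disk $|Q^{m_n}\Psi_+-P_n|\le\varepsilon_n/(1-|z|)$, so the limit is $\Psi_+$. On the circle it is the boundary value of $\Psi_+$.
- (c) If $|z|=1$ and $Q(z)\ne0$, then $R_n(e^{w_n/2}z)\to\Psi_+(z)$, by dominated convergence in the sum.

Let $O$ be the outer function on $|z|>1$ with boundary modulus $(1+|\Psi_-|)^{-1}$, so that $|O|\le1$ and $|O\Psi_-|\le1$. By (a), for a sufficiently large constant $C_1$ the function
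$$
H_n:=n^{-C_1}\,O\cdot\big(P_n+Q^{m_n}\Psi_-\big)
$$
is holomorphic and bounded by one on $1<|z|<e^{w_n}$.

Let $I$ be a closed arc, free of zeros of $Q$, on which $\hat\psi$ vanishes. By (b), the boundary values of $H_n$ on $I$ have modulus at most $\varepsilon_n^{1/3}$. Take $z=e^{i\theta_0}$ at angular distance less than $d_1:=c_1/(16\pi)$ from $I$. Lifting the annulus to a strip shows that the harmonic measure of $I$ at $e^{w_n/2}z$ is, for large $n$, at least
$$
\int_I\frac{d\theta}{2w_n\cosh\big(\pi(\theta-\theta_0)/w_n\big)}\ge e^{-\pi d_1/w_n}=n^{-1/2}.
$$
The two-constants theorem gives
$$
|H_n(e^{w_n/2}z)|\le\exp\Big(-\frac{c_1\sqrt n}{3\log n}\Big).
$$

If $Q(z)\ne0$, this bound still tends to zero after division by $n^{-C_1}|Q(e^{w_n/2}z)|^{m_n}$. By (c), $O(z)\hat\psi(\theta_0)=0$ for almost every such $z$, and $O(z)\neq0$ almost everywhere. Thus $\hat\psi$ vanishes within distance $d_1$ of $I$.

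The number $d_1$ does not depend on $I$, and $I$ can be placed arbitrarily close to either end of any arc on which $\hat\psi$ vanishes. Finitely many repetitions cover the circle. ∎
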